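# MINIMAX RATES, CREDIBLE BANDS AND THE FAILURE OF ADAPTATION FOR BERNSTEIN POLYNOMIAL PRIORS WITH UNIFORM WEIGHTS

Claude

*Autonomous unpublished manuscript*

Bernstein polynomial priors are widely regarded as suboptimal for density estimation. We study the noninformative version, in which the weights of the $k$ beta densities are uniform on the simplex, at a true density that is positive and Hölder smooth of order $\alpha>1$. For a deterministic order $k\asymp n^{2/(2\alpha+1)}/\log n$, the posterior converges at the minimax rate $n^{-\alpha/(2\alpha+1)}$, with no logarithmic factor. If $k\gtrsim n^{2/(2\alpha+1)}$ and $k=n^{\kappa+o(1)}$ with $\kappa<2/3$, the posterior is asymptotically Gaussian on compact subintervals of $(0,1)$. There, pointwise credible intervals have exact asymptotic coverage for the true density, and a credible band of level $\gamma$ has limiting coverage $\gamma^{\exp\{-\kappa/(4-4\kappa)\}}>\gamma$. However, no prior on $k$ makes the procedure adaptive. For every fixed prior on $k$, the worst-case rate over a Hölder ball is no faster than $(n\log n)^{-\alpha/(2\alpha+2)}$. Every sequence of priors on $k$ that is minimax on the ball converges no faster, up to a factor $(\log n)^{1/4}$, at a certain linear density.

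**1. Introduction.** Mixtures are a standard source of priors for densities. On the unit interval, a particularly simple choice is the Bernstein density of order $k$,

$$(1.1)\qquad f(x)=\sum_{j=1}^k w_j\beta_j(x),\qquad \beta_j(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},$$

where $w$ is a probability vector. Petrone (1999) put a prior on $k$ and a Dirichlet prior on $w$, and Petrone and Wasserman (2002) proved posterior consistency. For priors on $k$ with geometric tails, Ghosal (2001) obtained a nearly parametric rate at Bernstein densities, and the rate $n^{-1/3}(\log n)^{5/6}$ at positive densities with a bounded second derivative. He conjectured that the exponent $1/3$ is sharp, and attributed it to the weak approximation power of Bernstein polynomials.

To recover the rate $n^{-2/5}$, Ghosal replaced the posterior by a Bayesian bootstrap of the estimator of Vitale (1975), with $k\asymp n^{2/5}$. He noted that the resulting intervals are displaced by a bias comparable to their length, and he left their coverage and that of the corresponding bands as conjectures.

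Later work has kept the view that the posterior itself is suboptimal. Walker, Lijoi and Prünster (2007) improved the logarithmic factor. Kruijer and van der Vaart (2008) obtained $n^{-\alpha/(2\alpha+2)}$, up to logarithms, for smoothness $\alpha\le2$, and coarsened the basis to get nearly minimax rates for $\alpha\le1$. Rousseau (2010) obtained nearly minimax adaptive rates for all $\alpha$ with a different family of beta mixtures. On the other hand, Lorentz (1963) had shown that polynomials with positive Bernstein coefficients approximate positive smooth functions within $k^{-\alpha/2}$, a fact that Guan (2016) used for maximum likelihood.

In this article we study the prior $\Pi_k$ under which $w$ is uniform on the simplex. This is the noninformative choice in Ghosal (2001). The true density $f_0$ is positive and of smoothness $\alpha>1$. We prove three things.

First, for deterministic $k=n^{\kappa+o(1)}$, $0<\kappa<2/3$, the posterior converges as fast as an orthogonal series estimator with

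$$(1.2)\qquad M=\{k\log(n/k)\}^{1/2}$$

terms. A suitable $k$ therefore gives the minimax rate for every $\alpha>1$.

Second, if also $k\gtrsim n^{2/(2\alpha+1)}$, a Bernstein–von Mises theorem holds for the values of the density away from the endpoints, and we find the limiting coverage of credible intervals and bands. This includes $\alpha=2$, $k\asymp n^{2/5}$. Thus, at the very order used for the Bayesian bootstrap, the actual posterior gives valid confidence statements about $f_0$ without any bias correction.

Third, the slow rate returns when Bayes' rule selects $k$. Ghosal's exponent $1/3$ cannot be improved by any fixed prior on $k$, however heavy its tails. Even priors on $k$ that depend on $n$ cannot be minimax for two smoothness levels at once. This contrasts with the adaptation theorems of Ghosal, Lember and van der Vaart (2008). The closest phenomenon we know is in Szabó, van der Vaart and van Zanten (2013), where the marginal likelihood can select a suboptimal scale for a Gaussian prior.

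The positive results are out of reach of the usual prior mass condition of Ghosal, Ghosh and van der Vaart (2000). Small neighborhoods of $f_0$ can have prior probability $e^{-ck}$, whereas that condition requires $e^{-CM}$. For Gaussian priors such situations can be handled by conjugacy [Knapik, van der Vaart and van Zanten (2011)]. Bernstein–von Mises theorems in density estimation, such as those of Castillo and Nickl (2014) and Castillo and Rousseau (2015) for histogram and log-density priors, rely on conjugacy or on shifting the prior. Rosa (2026) uses integration by parts instead.

We also integrate by parts. Here the prior acts only through the faces of the simplex, and the boundary terms give an almost closed equation for the posterior mean. The equation survives multiplication of the posterior by a log-concave function, and this turns out to be enough for Stein's method. Log-concavity is essential, so our results do not cover Dirichlet weights with parameters below one.

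Section 2 treats the rate, Section 3 the normal approximation, Section 4 coverage and Section 5 priors on the order. Estimates on polynomials are in the Appendix. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a power of $\log n$. Positive constants $c,C$ may change from line to line. The standard facts on log-concave measures that we use are surveyed by Saumard and Wellner (2014).

**2. Convergence rate for a deterministic order.** Let $X=(X_1,\dots,X_n)$ be a sample from $P_0$ with density $f_0$, and let $\mathbb P_n$ be the empirical measure. Let $C^\alpha$ be the usual Hölder space on $[0,1]$. Its norm is the maximum of the supremum norms of the derivatives of order less than $\alpha$ and the Hölder constant of the last of them. In particular, $C^2$ consists of the functions with a Lipschitz derivative. In Sections 2–4 we assume

$$(2.1)\qquad f_0\in C^\alpha,\quad \alpha>1,\quad \min f_0>0,\qquad \frac{\log k}{\log n}\to\kappa\in(0,2/3).$$

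Then $M^3/n$ and $k^2/(nM)$ are $O(n^{-c})$. Put $\varepsilon_n=M^{-\alpha}+(M/n)^{1/2}$, and let $\|\cdot\|$ be the $L_2$-norm.

THEOREM 2.1. *Under (2.1), for a sufficiently large $C$,*

$$\Pi_k(\|f-f_0\|>C\varepsilon_n\mid X)\to0$$

*in probability, uniformly over $f_0$ with given bounds on the $C^\alpha$-norm and on $1/f_0$. In particular, $k\asymp n^{2/(2\alpha+1)}/\log n$ gives the rate $n^{-\alpha/(2\alpha+1)}$ in the $L_2$, $L_1$ and Hellinger distances.*

We first set up notation. Regard $z\in\mathbb R^k$ as a function on the points $t_j=(j-1)/(k-1)$, with norm $\|z\|^2=k^{-1}\sum z_j^2$. Put $Bz=k^{-1}\sum z_j\beta_j$, so that $(B^*g)_j=\int g\beta_j$. Let $L_m$ and $Q_m$ be the orthonormal polynomials for the uniform distributions on $[0,1]$ and on $\{t_j\}$. Both $B$ and $B^*$ preserve the degree of a polynomial of degree $m<k$. They multiply its leading coefficient by $\prod_{i=1}^m(k-i)/(k-1)$ and $\prod_{i=1}^m(k-1)/(k+i)$, respectively. This gives the known decomposition [Derriennic (1981)]

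$$(2.2)\qquad BQ_m=\mu_m^{1/2}L_m,\qquad \mu_m=\prod_{i=1}^m\frac{k-i}{k+i}\le e^{-m^2/k}.$$

Let $\mathscr P_d$ denote the polynomials of degree at most $d$. They satisfy $\|g\|_\infty\le(d+1)\|g\|$. Put $D=\lceil10(k\log n)^{1/2}\rceil\asymp M$, and let $Tz$ be the projection of $Bz$ on $\mathscr P_D$. Then

$$(2.3)\qquad \|Bz-Tz\|\le n^{-50}\|z\|,\qquad\text{and}\qquad \|z\|\le\sqrt k\int Tz\ \text{ for }z\ge0.$$

Lemma A.1 provides $h\in\mathscr P_D$ such that $z^*=1/B^*h$ and $f^*=Tz^*$ satisfy

$$(2.4)\qquad \|h\|_\infty\lesssim1,\qquad \max_j|z_j^*-f_0(t_j)|\lesssim n^{-c},\qquad \|f^*-f_0\|_\infty\lesssim M^{-\alpha}.$$

Let $\Lambda(x,y)=\sum_{m\le D}L_m(x)L_m(y)$. Then $\Lambda(x,x)\lesssim\min[D^2,D\{x(1-x)\}^{-1/2}]$. Put $N(x)=(\mathbb P_n-P_0)\{\Lambda(x,\cdot)/f^*\}$. With probability tending to one,

$$(2.5)\qquad |(\mathbb P_n-P_0)(\varphi g_1g_2)|\lesssim D\Big(\frac{\log n}{n}\Big)^{1/2}\|g_1\|\,\|g_2\|$$

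for all $g_1,g_2\in\mathscr P_{D+1}$ and $\varphi\in\{1,(f^*)^{-2}\}$, and

$$(2.6)\qquad n\|N\|^2\lesssim D,\qquad nN(x)^2\lesssim\Lambda(x,x)\log n\quad\text{for all }x.$$

Indeed, (2.5) is the matrix Bernstein inequality [Tropp (2012)] for summands whose norm and variance are $O(D^2)$. The variable $n\|N\|^2$ has mean $O(D)$ and variance $O(D+D^3/n)$. The last bound is the scalar Bernstein inequality on a grid of polynomial size. We work on this event from now on. In particular, the $L_2(\mathbb P_n)$-norm $\|\cdot\|_n$ is equivalent to $\|\cdot\|$ on $\mathscr P_{D+1}$.

Let $w$ have the posterior distribution, and let $S$ be an independent gamma variable with shape and rate $n+k$. The law $\pi$ of $z=kSw$ has density proportional to

$$\exp\Big\{-(n+k)\int Bz+\sum_i\log Bz(X_i)\Big\},\qquad z\in[0,\infty)^k,$$

and $Bz/S$ is a draw from the posterior. Let $\phi$ be the $C^2$ function on $\mathbb R$ that equals $\log$ on $[\frac12\min f_0,2\max f_0]$ and is quadratic on either side. Then $-\phi''\asymp1$ and $\phi''$ is Lipschitz.

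Call a smooth convex function $U$ on $\mathscr P_D$ *admissible* if $\|\nabla U\|\lessapprox\sqrt n$ everywhere. All bounds below are uniform in $U$ once the power of $\log n$ is fixed. Let $\pi_U$ be the law on $[0,\infty)^k$ with density proportional to $e^{-V}$, where

$$V(z)=(n+k)\int Tz-\sum_i\phi(Tz(X_i))+U(Tz).$$

When working under $\pi_U$, we write $E$ for its expectation, $f=Tz$ and $\bar f=Ef$. By Prékopa's theorem and (2.5), the density of $f$ on $\mathscr P_D$ is a log-concave function times $e^{-cn\|f\|^2}$. The Brascamp–Lieb inequality gives

$$(2.7)\qquad n\operatorname{var}f(x)\lesssim\Lambda(x,x).$$

Put $e_0=\sqrt n\{N+(f_0-f^*)/f^*+(k/n)(h-1)\}$ and $e=e_0-n^{-1/2}\nabla U(f)$. For $\zeta\in\mathbb R^k$ and $g=T\zeta$, we have $\sum\zeta_j/z_j^*=k\int gh$. Differentiation therefore gives

$$(2.8)\qquad \sum_j\zeta_j(\partial_jV-1/z_j^*)=n\mathbb P_n[g\{\phi'(f^*)-\phi'(f)\}]-\sqrt n\langle e,g\rangle.$$

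Define

$$\delta_j=Ez_j-z_j^*,\qquad \eta_j=E\partial_jV-1/z_j^*,\qquad \theta_j=\operatorname{cov}(z_j,\partial_jV),$$

and put $d=T\delta=\bar f-f^*$. If the $z_j$ had independent $N(z_j^*,z_j^{*2})$ priors in place of exponential priors with means $z_j^*$, we would have $z_j^*\eta_j+\delta_j/z_j^*=0$. We measure the departure from this relation by

$$q_j=|z_j^*\eta_j+\delta_j/z_j^*|+\theta_j.$$

LEMMA 2.1. *For admissible $U$,*

$$(2.9)\qquad \theta_j\ge0,\qquad q_j\le4\theta_j-\eta_j\delta_j,\qquad |\delta_j|\lesssim q_j^{1/2}+q_j,$$

$$(2.10)\qquad nE\|f-f^*\|^2+\sum_jq_j\lesssim n\varepsilon_n^2.$$

PROOF. Let $p_j$ be the marginal density of $z_j$. Integration by parts gives $E\partial_jV=p_j(0)$ and $E(z_j\partial_jV)=1$. Hence $\theta_j=1-p_j(0)Ez_j$. A log-concave density has a nondecreasing hazard rate, so $p_j(s)\ge p_j(0)\pi_U(z_j>s)$. Integrating over $s$ shows that $0\le\theta_j\le1$.

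Put $a=z_j^*p_j(0)$, $b=Ez_j/z_j^*$ and $r=a+b-2=z_j^*\eta_j+\delta_j/z_j^*$. Since $ab=1-\theta_j$,

$$r=-\eta_j\delta_j-\theta_j,\qquad r\ge2\sqrt{1-\theta_j}-2\ge-2\theta_j,\qquad (b-1)^2=br+\theta_j.$$

The first two relations give $q_j\le r+5\theta_j=4\theta_j-\eta_j\delta_j$. The third gives $|b-1|\le q_j^{1/2}+q_j$. This proves (2.9).

Use (2.8) with $\zeta=z-Ez$ and take expectations. By (2.7),

$$\sum\theta_j=nE\,\mathbb P_n[(f-\bar f)\{\phi'(\bar f)-\phi'(f)\}]+E\langle\nabla U,f-\bar f\rangle\lesssim D.$$

Next use (2.8) with $\zeta=\delta$. The function $\phi'(f^*)-\phi'(\bar f)$ is $d$ times a function bounded above and below by positive constants. Also $|\phi'(\bar f)-E\phi'(f)|\lesssim E|f-\bar f|$, and $\|e\|^2\lesssim n\varepsilon_n^2$ by (2.4) and (2.6). Hence

$$\sum\eta_j\delta_j\ge cn\|d\|^2-Cn\varepsilon_n^2.$$

Summing the second inequality of (2.9) and using (2.7) proves (2.10). $\square$

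PROOF OF THEOREM 2.1. Take $U=0$, and let $K_s=\{z\ge0:\|Tz-f^*\|\le sC\varepsilon_n\}$. By (2.10) and Gaussian concentration for strongly log-concave laws, $\pi_0(K_1)\ge1-e^{-M}$ for large $C$.

On $K_2$ we have $\|Tz-f_0\|_\infty\lesssim D\varepsilon_n\to0$. By (2.3), the exponents defining $\pi$ and $\pi_0$ then differ by at most $n^{-40}$ on $K_2$. Hence $\pi(K_2)/\pi(K_1)\le1+n^{-39}$. Since $\pi$ is log-concave, $\log\pi(K_s)$ is concave in $s$. Therefore $\pi(K_s)\le(1+n^{-39})^s\pi(K_1)$ for $s\ge2$. For $s=n^3$, the set $K_s$ contains $\{S\le n\}$, which has probability at least $1-e^{-n}$. It follows that

$$(2.11)\qquad \pi(K_1)\ge1-n^{-35},\qquad \|\pi-\pi_0\|_{TV}\le n^{-30}.$$

The theorem follows from (2.3), (2.4) and $S=1+O_P(n^{-1/2})$. $\square$

**3. Normal approximation of the posterior.** Fix a nondegenerate compact interval $J\subset(0,1)$. In addition to (2.1), assume

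$$(3.1)\qquad k\gtrsim n^{2/(2\alpha+1)}.$$

Then $n\varepsilon_n^2\asymp M$. For $x\in J$, put

$$s_m(x)=\frac{nf_0(x)\mu_m}{nf_0(x)\mu_m+k},\qquad g_x=\sum_{m\le D}s_m(x)L_m(x)L_m.$$

With independent standard normal $Z_m$, define

$$G_r(x)=\Big\{\frac{f_0(x)}n\Big\}^{1/2}\sum_{m\le D}s_m(x)^{r/2}L_m(x)Z_m,\qquad r=1,2.$$

Let $\sigma_r(x)$ be the standard deviation of $G_r(x)$. By Lemma A.2, uniformly on $J$,

$$(3.2)\qquad \sigma_1^2(x)\sim\frac{f_0(x)M}{\pi n\sqrt{x(1-x)}},\qquad \frac{\sigma_2^2(x)}{\sigma_1^2(x)}=1-\frac{1+o(1)}{2\log(n/k)}.$$

Let $\hat f(x)$ and $\hat\sigma(x)$ be the posterior mean and standard deviation of $f(x)$ under $\Pi_k$.

THEOREM 3.1. *Assume (2.1) and (3.1), and fix $A>0$. With probability tending to one, for all $p\le n^A$, all $x_1,\dots,x_p\in J$ and all rectangles $\mathscr R\subset\mathbb R^p$,*

$$(3.3)\qquad \big|\Pi_k\{(f(x_i)-\hat f(x_i))_i\in\mathscr R\mid X\}-P\{(G_1(x_i))_i\in\mathscr R\}\big|\le(\log n)^{-A}.$$

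*Moreover, uniformly on $J$, we have $\hat\sigma/\sigma_1=1+o_P(1/\log n)$ and*

$$(3.4)\qquad \hat f(x)-f_0(x)=(\mathbb P_n-P_0)g_x+o_P\big(\sigma_1(x)/\sqrt{\log n}\big).$$

The bound $\sum q_j\lesssim M$ is too weak for this theorem. We need to know that the $q_j$ are spread over the interval. This is shown by a weighted estimate in the manner of Combes and Thomas (1973). Put

$$\ell=k^{-1/2}\log n,\qquad \chi_y(x)=\{1+\mathrm i(x-y)/\ell\}^{-1}.$$

LEMMA 3.1. *Under (2.1) and (3.1), uniformly in $0<y<1$ and admissible $U$,*

$$\sum_j|\chi_y(t_j)|^2q_j\lessapprox\{y(1-y)\}^{-1/2}.$$

PROOF. Write $\chi=\chi_y$. Differentiating $\beta_j$ gives

$$B(t\zeta)=xB\zeta+\frac{x(1-x)}{k-1}(B\zeta)'.$$

Legendre's equation gives $\int x(1-x)|g'|^2\le m(m+1)\|g\|^2$ on $\mathscr P_m$. By (2.3), the polynomial $R\zeta=T(t\zeta)-xT\zeta\in\mathscr P_{D+1}$ therefore satisfies

$$\ell^{-1}\|R\zeta\|\lesssim(\log n)^{-1/2}\|T\zeta\|+n^{-49}\|\zeta\|.$$

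This holds for complex $\zeta$, and also with $\|\cdot\|_n$ on the left.

For real $\zeta$, put $g=T\zeta$, $u=T(\chi\zeta)$ and $u_2=T(|\chi|^2\zeta)$. The identity $T(\chi^{-1}\,\cdot\,)=\chi^{-1}T+(\mathrm i/\ell)R$ gives

$$\chi g=u+(\mathrm i/\ell)\chi R(\chi\zeta),\qquad \chi^{-1}u_2=\overline u-(\mathrm i/\ell)R(|\chi|^2\zeta),$$

where $\overline u$ is the complex conjugate. Recall that $|\chi|\le1$. Up to additive terms $n^{-40}\|\zeta\|$, the first relation shows that $\|\chi g\|\asymp\|u\|\asymp\|u\|_n\asymp\|\chi g\|_n$, and the second shows that $\|u_2\|\lesssim\|u\|$. Comparing the second relation with the conjugate of the first, we obtain

$$(3.5)\qquad u_2=|\chi|^2g+|\chi|\Delta,\qquad \|\Delta\|+\|\Delta\|_n\le o(1)\|\chi g\|+n^{-40}\|\zeta\|.$$

The additive terms are negligible below, because $E\|z\|^2\lesssim k$ by (2.3) and (2.10).

Put $b=\{y(1-y)\}^{-1/2}$. We have $\int|\chi|^2\{x(1-x)\}^{-1/2}dx\lesssim\ell b$ and $D\ell\lessapprox1$. Hence (2.4), (2.6), (2.7) and (3.1) give

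$$nE\|\chi(f-\bar f)\|^2+\|\chi e\|^2\lessapprox b.$$

Apply (2.8) to $|\chi|^2\zeta$ and use (3.5). For $\zeta=z-Ez$, this yields

$$\sum|\chi(t_j)|^2\theta_j=nE\,\mathbb P_n[u_2\{\phi'(\bar f)-\phi'(f)\}]+E\langle\nabla U,u_2\rangle\lessapprox b.$$

For $\zeta=\delta$, splitting $\phi'(f^*)-E\phi'(f)$ as in Lemma 2.1 yields

$$\sum|\chi(t_j)|^2\eta_j\delta_j\ge cn\|\chi d\|^2-C\{nE\|\chi(f-\bar f)\|^2+E\|\chi e\|^2+1\}.$$

The result follows from (2.9). $\square$

LEMMA 3.2. *Let $\tilde f(x)=f^*(x)+n^{-1/2}f_0(x)\langle e_0,g_x\rangle$. Under (2.1) and (3.1), uniformly in $x\in J$ and admissible $U$,*

$$\bar f(x)=\tilde f(x)-\frac{f_0(x)}nE\langle\nabla U,g_x\rangle+O\big(n^{-c}\sqrt{M/n}\big).$$

PROOF. Put $a=f_0(x)$, $g=g_x$ and

$$(3.6)\qquad v=\sum_{m\le D}s_m(x)\mu_m^{-1/2}L_m(x)Q_m.$$

Then $Tv=g$, and comparing coefficients gives

$$(3.7)\qquad \frac na\langle g,d\rangle+\frac1{a^2}\sum v_j\delta_j=\frac na\,d(x).$$

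We compute $\sum v_j\eta_j$ in two ways, each with error $O(n^{-c}\sqrt{nM})$.

By the definition of $q_j$, (2.4) and (2.9),

$$\Big|\sum v_j\eta_j+a^{-2}\sum v_j\delta_j\Big|\lesssim\sum|v_j|q_j+\sum|v_j|\,(|t_j-x|+n^{-c})\,q_j^{1/2}.$$

By Cauchy–Schwarz, Lemma A.2(b), (2.10) and Lemma 3.1, the second sum is $\lessapprox\sqrt{nM}(\ell\sqrt M+n^{-c})$.

For the first sum, divide $[0,1]$ into equal intervals of length of order $\ell$, with midpoints $y_i$. Apply Lemma 3.1 and the pointwise bound of Lemma A.2(b) on each. The two end intervals contribute $\lessapprox\sqrt{nM}\,\ell\cdot\ell^{-1/2}$. The others contribute

$$\lessapprox\sqrt{nM}\,k^{-1/4}\sum_i|\chi_x(y_i)|\{y_i(1-y_i)\}^{-3/4}\lessapprox\sqrt{nM}\,k^{-1/4}.$$

Thus $\sum v_j\eta_j=-a^{-2}\sum v_j\delta_j$ within the stated error.

On the other hand, (2.8) gives

$$\sum v_j\eta_j=n\mathbb P_n[g\{\phi'(f^*)-E\phi'(f)\}]-\sqrt nE\langle e,g\rangle.$$

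We simplify the first term in three steps, using Lemma A.2(a) and (2.10). Replacing the expression in braces by $d/f^{*2}$ costs $O(n\|g\|_\infty E\|f-f^*\|_n^2)=O(M^2)$. Replacing $\mathbb P_n$ by $P_0$ then costs $\lessapprox M^2$, by (2.5). Replacing $f_0/f^{*2}$ by $1/a$ costs at most a multiple of

$$n\|d\|\{\|(\cdot-x)g\|+M^{-\alpha}\|g\|\}\lesssim\sqrt{nM}\,\{(M/k)^{1/2}+M^{1/2-\alpha}\}.$$

All three costs are $O(n^{-c}\sqrt{nM})$, so the first term is $(n/a)\langle g,d\rangle$ within that error. Equating the two expressions and using (3.7) proves the lemma. $\square$

PROOF OF THEOREM 3.1. The mean of $Bz$ under $\pi$ is $\hat f$. Hence Lemma 3.2 with $U=0$, together with (2.3), (2.11) and Cauchy–Schwarz, gives $\hat f=\tilde f+O(n^{-c}\sigma_1)$ on $J$. By (2.4) and Lemma A.2(a),

$$\tilde f(x)-f_0(x)=f_0(x)(\mathbb P_n-P_0)(g_x/f^*)+O\{(\log n)^{1/4}(M^{-\alpha}+k/n)\}.$$

Under (3.1), the remainder is $O\{\sigma_1(\log n)^{-\alpha/2}\}$. The function $g_x\{f_0(x)/f^*-1\}$ has $L_2$-norm $O(1)$ and supremum norm $O(M)$. By Bernstein's inequality on a polynomial grid of values of $x$, its centered empirical mean is uniformly $O_P\{(\log n/n)^{1/2}\}$. Since $\alpha>1$, (3.4) follows.

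For (3.3) we use the Slepian–Stein interpolation, as in Chernozhukov, Chetverikov and Kato (2017). We choose the smoothing so that its partial derivatives are, up to sign, log-concave. Under $\pi_0$, let $Y$ be the vector of the $2p$ variables $\pm\{f(x_i)-\tilde f(x_i)\}/\sigma_1(x_i)$. Let $Z$ be the corresponding vector $\pm G_1(x_i)/\sigma_1(x_i)$, independent of $Y$, with covariance $\Sigma$. Let $\Gamma$ have entries

$$\Gamma_{il}=\pm\frac{f_0(x_i)g_{x_i}(x_l)}{n\sigma_1(x_i)\sigma_1(x_l)},$$

with the matching signs. By Lemma A.2(d), $\max|\Gamma_{il}-\Sigma_{il}|\lesssim M^{-1/2}$.

For $u\in\mathbb R^{2p}$ and $\lambda=(\log n)^{A+2}$, put

$$H(y)=\Big\{1+\sum_ie^{\lambda(y_i-u_i)}\Big\}^{-1},\qquad F_i=-\partial_iH=\lambda e^{\lambda(y_i-u_i)}H^2.$$

Then $\sum F_i\le\lambda$, each $F_i$ is log-concave, and $\sum_l|\partial_l\log F_i|\le3\lambda$. For $g\in\mathscr P_D$ and $x\in J$, we have $|g(x)|/\sigma_1(x)\lesssim\sqrt n\|g\|$. Consequently, for fixed $Z$ and $0<s<1$, the function

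$$U=-\log F_i(\sqrt s\,Y+\sqrt{1-s}\,Z)$$

is admissible. Written in terms of expectations under $\pi_0$, Lemma 3.2 says that

$$E(Y_iF_i)=\sqrt s\sum_l\Gamma_{il}E\partial_lF_i+O(n^{-c})EF_i,$$

where $F_i$ is evaluated at $\sqrt s\,Y+\sqrt{1-s}\,Z$. Gaussian integration by parts gives $E(Z_iF_i)=\sqrt{1-s}\sum_l\Sigma_{il}E\partial_lF_i$. Hence

$$\Big|\frac{\mathrm d}{\mathrm ds}EH(\sqrt s\,Y+\sqrt{1-s}\,Z)\Big|\lesssim\lambda^2M^{-1/2}+\lambda n^{-c}s^{-1/2},$$

and so $|EH(Y)-EH(Z)|\lesssim n^{-c}$.

The function $H$ is within $1/n$ of the indicator of $\{y\le u\}$, unless $|\max_i(y_i-u_i)|\le C\lambda^{-1}\log n$. Nazarov's inequality [Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017)] states that

$$P(Z\le u+\epsilon)-P(Z\le u)\lesssim\epsilon\sqrt{\log 2p}.$$

Thus the distribution functions of $Y$ and $Z$ differ by $O\{(\log n)^{3/2}/\lambda\}$. The same inequality, with (2.11), lets us replace $\tilde f$ by $\hat f$ and $Tz$ by $Bz/S$. Indeed, these changes move $Y$ by $O(n^{-c})$ outside a set of probability $O(n^{-c})$. This proves (3.3).

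Finally, the posterior law of $\{f(x)-\hat f(x)\}/\sigma_1(x)$ is log-concave and within $(\log n)^{-3}$ of $N(0,1)$ in Kolmogorov distance. By Borell's lemma it has uniformly exponential tails. Its variance is therefore $1+o(1/\log n)$. $\square$

**4. Coverage of credible intervals and bands.** Fix $0<\gamma<1$. Let $I_n(x)$ be the equal-tailed credible interval of level $\gamma$ for $f(x)$. Let $\hat u$ be the posterior $\gamma$-quantile of $\sup_J|f-\hat f|/\hat\sigma$. The credible band is $\hat f\pm\hat u\hat\sigma$. Both are computed from the posterior alone.

THEOREM 4.1. *Assume (2.1) and (3.1). For every $0<x<1$,*

$$P_0^n\{f_0(x)\in I_n(x)\}\to\gamma.$$

*Moreover, $\hat u^2/\log k\to1$ in probability, and*

$$(4.1)\qquad P_0^n\{|f_0(x)-\hat f(x)|\le\hat u\hat\sigma(x)\text{ for all }x\in J\}\to\gamma^{\exp\{-\kappa/(4-4\kappa)\}}.$$

For $\alpha=2$ and $k\asymp n^{2/5}$, the exponent in (4.1) is $e^{-1/6}$, so a $95\%$ band has limiting coverage about $95.75\%$. The excess comes from (3.2). The posterior variance exceeds the sampling variance by a relative amount of order $1/\log n$, which is invisible at one point but matters for a maximum.

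Write $2x-1=\cos\omega_x$, and let $\mathscr T$ be the length of the interval $\{M\omega_x:x\in J\}$. For $a>0$, put

$$u_n(a)=\big[2\log\{\mathscr T/(\pi\sqrt3\,a)\}\big]^{1/2}.$$

LEMMA 4.1. *For $r=1,2$ and $a>0$, $P\{\sup_J|G_r|/\sigma_r\le u_n(a)\}\to e^{-a}$.*

PROOF. We use two results from Leadbetter, Lindgren and Rootzén [(1983), Sections 8.2 and 11.1]. First, the stated limit holds for the maximum modulus on $[0,\mathscr T]$ of the standard stationary Gaussian process with correlation $\varrho_0(\tau)=\sin\tau/\tau$. Second, for two standardized Gaussian vectors with correlations $\varrho$ and $\varrho_0$, the probabilities of the cube $[-u,u]^p$ differ by at most a multiple of

$$(4.2)\qquad \sum_{\text{pairs}}|\varrho-\varrho_0|\,(1-b^2)^{-1/2}e^{-u^2/(1+b)},\qquad b=\max(|\varrho|,|\varrho_0|).$$

Use $M\omega_x$ as the time variable, put $u=u_n(a)$, and take an equally spaced grid with spacing $\nu\sim\epsilon/u$, where $\epsilon>0$ is fixed. We bound (4.2) by Lemma A.2(d). At lags $\nu\le\tau\le1$, we have $|\varrho-\varrho_0|\lesssim\tau^2/\log n$ and $1-b\asymp\tau^2$. These lags contribute at most a multiple of

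$$\frac{\mathscr Te^{-u^2/2}}{\log n}\sum_{i\ge1}ie^{-c\epsilon^2i^2}\to0.$$

At lags $\tau>1$, we have $b\le1-c$ and $|\varrho-\varrho_0|\lesssim1/\tau$. These contribute $\lessapprox\mathscr Te^{-u^2/(2-c)}\to0$.

It remains to remove the grid. Write $G_r/\sigma_r=\sum a_m(x)L_m(x)Z_m$. By (A.2), each $a_m$ changes by a relative amount $O(M^{-1}\log n)$ within a cell. Freezing these coefficients on each cell changes the process uniformly by $O_P(n^{-c})$.

By Bernstein's inequality for polynomials, applied on a slightly larger interval, the second time derivatives of $L_m$, $m\le D$, are uniformly bounded on $J$. The second derivatives of the frozen processes thus have bounded variance. By a union bound on a polynomial grid, their supremum is at most $Cu$ with probability tending to one. The same holds for the stationary process.

For both processes, linear interpolation now shows that the supremum exceeds the grid maximum by at most $C\epsilon^2/u$. Moving the level by this amount changes $a$ by a factor $e^{O(\epsilon^2)}$. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

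PROOF OF THEOREM 4.1. By Lemma A.2(a) and the bound $|f_0(t)-\sqrt{f_0(x)f_0(y)}|\lesssim|t-x|+|t-y|$,

$$\operatorname{cov}\{g_x(X_1),g_y(X_1)\}=n\operatorname{cov}\{G_2(x),G_2(y)\}+O(\log n),$$

and $\|g_x\|_\infty/\sqrt M\lesssim\sqrt M$.

We apply Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). For independent, identically distributed centered $p$-vectors whose entries are bounded by $b_n$ and have variances of order one, it bounds the error of normal approximation on rectangles by $C\{b_n^2\log^7(pn)/n\}^{1/6}$. Here $b_n^2\lesssim M$. The covariance error, of relative size $O(n^{-c})$, is removed by the interpolation in the preceding proof. Thus $(\mathbb P_n-P_0)g_x$ and $G_2(x)$ have asymptotically equal rectangle probabilities at polynomially many points.

With $p=1$, (3.2) and (3.4) give $\{\hat f(x)-f_0(x)\}/\sigma_1(x)\to_dN(0,1)$. Together with (3.3), this proves the first assertion.

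All the processes involved have Lipschitz constants bounded by a power of $n$, with probability tending to one. Their suprema may therefore be replaced by maxima on a polynomial grid. Put $a=-\log\gamma$ and $u=u_n(a)$, so that $u^2\sim\log k$. Theorem 3.1 and Lemma 4.1 with $r=1$ give $\hat u=u+o_P(1/u)$.

By Theorem 3.1 and (3.2), the coverage probability is, up to $o(1)$, sandwiched between two probabilities of the form $P(\sup_J|G_2|/\sigma_2\le u')$, with

$$u'=u\Big\{1+\frac1{4\log(n/k)}\Big\}+o(1/u).$$

Now $(u'^2-u^2)/2\to\kappa/(4-4\kappa)$. Hence $u'=u_n(a')$ with $a'\to a\exp\{-\kappa/(4-4\kappa)\}$. Lemma 4.1 with $r=2$ gives (4.1). $\square$

**5. Priors on the order.** Each smoothness level $\alpha>1$ has an order that gives the minimax rate. It is natural to hope that some prior on $k$ will find it. For a probability distribution $\rho$ on the positive integers, let $\Pi_\rho=\sum\rho(k)\Pi_k$. Let $\mathscr H_\alpha$ be the set of densities $f_0\ge1/4$ with $C^\alpha$-norm at most $2$. Put $l_t(x)=1+t(2x-1)$. Write $E_{f_0}$ for expectation over the sample.

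THEOREM 5.1. *Let $\alpha>1$. There are constants $c>0$ and $0<t<1/2$ such that the following statements hold with $\bar\epsilon_n=c(n\log n)^{-\alpha/(2\alpha+2)}$.*

(a) *For every fixed $\rho$,*

$$\inf_{f_0\in\mathscr H_\alpha}E_{f_0}\Pi_\rho(\|f-f_0\|_1\le\bar\epsilon_n\mid X)\to0.$$

(b) *Let $n^{-\alpha/(2\alpha+1)}\le\epsilon_n\le\bar\epsilon_n$. Let $\rho_n$ be any sequence such that, for all large $n$,*

$$\inf_{f_0\in\mathscr H_\alpha}E_{f_0}\Pi_{\rho_n}(\|f-f_0\|_1\le\epsilon_n\mid X)\ge1/2.$$

*Then, with $r_n=c\,\epsilon_n^{-1/(2\alpha)}n^{-1/2}(\log n)^{-1/4}$,*

$$\limsup_n E_{l_t}\Pi_{\rho_n}(\|f-l_t\|_1\le r_n\mid X)\le2/3.$$

For $\alpha=2$, part (a) confirms the exponent conjectured by Ghosal (2001), in the worst-case sense, for uniform weights and every $\rho$. If $\epsilon_n$ is of the minimax order, then $r_n\asymp\epsilon_n(\log n)^{-1/4}$. Since $l_t$ belongs to every $\mathscr H_{\alpha'}$, no sequence $\rho_n$ is minimax for two smoothness levels, even up to logarithmic factors. Part (b) also shows that attaining the rate $\bar\epsilon_n$ destroys the nearly parametric rate at Bernstein densities.

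PROOF. We compare prior masses, as in Castillo (2008). Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000) and Fubini's theorem give the following bound. For any prior $\Pi$, any event $\mathscr A$, $f_0\ge1/4$ and $\epsilon\le1/8$,

$$(5.1)\qquad E_{f_0}\Pi(\mathscr A\mid X)\le\frac1{n\epsilon^2}+\frac{e^{Cn\epsilon^2}\,\Pi(\mathscr A)}{\Pi(\|f-f_0\|_\infty\le\epsilon)}.$$

For part (a), take $\epsilon_n=\bar\epsilon_n$ and $\rho_n=\rho$ in what follows.

Let $m=\lfloor c_1\epsilon_n^{-1/\alpha}\rfloor$ and $\psi(x)=\sin\{(m+1)\omega_x\}$. The function $\psi$ is orthogonal to $\mathscr P_{m-1}$. Fix a smooth nonzero function $b\ge0$ supported in $[1/4,3/4]$, and put

$$f_1=l_{1/2}+c_2m^{-\alpha}\Big(b\psi-\int b\psi\Big).$$

Choose first $c_2$ and then $c_1$ small. For large $n$, we then have $f_1\in\mathscr H_\alpha$, $\int\psi f_1\ge2\epsilon_n$ and $\|f_1-l_{1/2}\|_\infty\lesssim\epsilon_n$.

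Let $\mathscr A=\{\|f-f_1\|_1\le\epsilon_n\}$ and $k^*=m^2/(4\log n)$. By (2.2), a Bernstein density of order $k$ satisfies $|\int\psi f|\le\sqrt k\,e^{-m^2/(2k)}$. Hence $\mathscr A$ contains no Bernstein density of order $k\le k^*$.

On $\mathscr A$, we have $\int xf=\sum w_jj/(k+1)\ge0.55$. Represent $w$ by normalized standard exponential variables. Chernoff's bound gives

$$\Pi_k(\mathscr A)\le\prod_j\Big[1-\frac1{40}\Big(\frac j{k+1}-0.55\Big)\Big]^{-1}\le e^{-ak},\qquad a=\frac1{1600}.$$

Put $k_n=ak^*/20\asymp\epsilon_n^{-2/\alpha}/\log n$. Then

$$\Pi_{\rho_n}(\mathscr A)\le W_n:=\sum_{k>k^*}\rho_n(k)e^{-ak}\le e^{-20k_n}.$$

By choosing $c$ small, we make $n\epsilon_n^2$ as small a multiple of $k_n$ as needed. Let $\varpi_n=\rho_n\{2\le k\le k_n\}$. By Lemma A.3, a uniform ball of radius $C\epsilon_n$ around $f_1$ has prior probability at least $\varpi_ne^{-2k_n}$. Thus, when $\varpi_n>0$, (5.1) gives

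$$(5.2)\qquad E_{f_1}\Pi_{\rho_n}(\mathscr A\mid X)\le o(1)+e^{3k_n}W_n/\varpi_n.$$

For fixed $\rho$, either $\varpi_n$ is eventually bounded away from zero, or $\rho(1)=1$ and $\Pi_\rho(\mathscr A)=0$. This proves (a).

Under the hypothesis of (b), we have $W_n>0$, and (5.2) forces $\varpi_n\le e^{4k_n}W_n$ for large $n$. Take $t=a/8$. By Lemma A.3,

$$\Pi_{\rho_n}(\|f-l_t\|_\infty\le\epsilon_n)\ge\sum_{k>k^*}\rho_n(k)e^{-ak/2}\ge e^{10k_n}W_n\ge e^{6k_n}\varpi_n.$$

By (5.1), the posterior probability of $\{2\le k\le k_n\}$ tends to zero under $l_t$. The order $k=1$ gives only the uniform density, which is at a fixed distance from $l_t$. It therefore suffices to show that, for large $n$, every $k>k_n$ and every sample,

$$(5.3)\qquad \Pi_k(\|f-l_t\|_1\le r_n\mid X)\le2/3.$$

Suppose that (5.3) fails. Let $E$ now denote expectation under this posterior, with means $\bar w$ and $\bar f$. The posterior is log-concave, so Borell's lemma gives $E\|f-l_t\|_1\lesssim r_n\to0$.

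Given the numbers $n_j$ of observations allocated to the components, $w$ is Dirichlet with parameters $1+n_j$. Hence $\|\bar f-1\|_1\le2n/(n+k)$, which forces $k\lesssim n$. The Dirichlet second moments and Jensen's inequality also give

$$\operatorname{var}f(x)\ge\frac{\sum\bar w_j\beta_j(x)^2-\bar f(x)^2}{n+k+1}.$$

Each $\beta_j$ has variance at most $1/(4k)$. By Chebyshev's inequality, it puts mass at least $1/2$ on $\{\beta_j\ge\sqrt k/8\}$. Let $f^\circ=\sum\bar w_j\beta_j1\{\beta_j\ge\sqrt k/8\}$, so that $\sum\bar w_j\beta_j^2\ge\sqrt k\,f^\circ/8$. Since $f^\circ\le\bar f$ and $\|\bar f-l_t\|_1\to0$, we have $\int\min(f^\circ,2)\ge1/4$. Hence $\int\sqrt{f^\circ}\gtrsim1$.

The mean absolute deviation of a log-concave variable is comparable to its standard deviation. Therefore

$$r_n\gtrsim E\|f-\bar f\|_1\gtrsim n^{-1/2}\Big\{\frac{k^{1/4}}{\sqrt8}\int\sqrt{f^\circ}-1\Big\}\gtrsim n^{-1/2}k_n^{1/4}.$$

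The implied constants do not depend on $c$, so this is false for small $c$. This proves (5.3). $\square$

## APPENDIX

We use classical properties of the Legendre and discrete Chebyshev polynomials [Szegő (1975); Koekoek, Lesky and Swarttouw (2010)]. Uniformly on compact subsets of $(0,1)$,

$$(\mathrm A.1)\qquad L_m(x)=\Big(\frac4{\pi\sin\omega_x}\Big)^{1/2}\cos\{(m+\tfrac12)\omega_x-\tfrac\pi4\}+O\Big(\frac1{m+1}\Big).$$

We have $(x-\frac12)L_m=\nu_{m+1}L_{m+1}+\nu_mL_{m-1}$, where $\nu_0=0$ and $\nu_m=m/\{2\sqrt{4m^2-1}\}$. The $Q_m$ satisfy the same recurrence with $\nu_m'=\nu_m\sqrt{k^2-m^2}/(k-1)$. Their difference equation shows that a polynomial sequence $u$ of degree at most $m$ satisfies

$$\sum_{j<k}j(k-j)|u_{j+1}-u_j|^2\le m(m+1)\sum_j|u_j|^2.$$

Finally, for $m\le D$, (2.2) gives $\log\mu_m=-m^2/k+o(1)$ and $\log(\mu_m/\mu_{m+1})\lesssim D/k$.

The first lemma refines the approximation of Lorentz (1963) by making the reciprocals of the coefficients a polynomial sequence.

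LEMMA A.1. *Under (2.1), there is $h\in\mathscr P_D$ for which (2.4) holds.*

PROOF. Put $b=\min(\alpha,2)/2>1/2$ and $c_1=(b-1/2)/2$. Write $\varphi^\flat$ for the restriction of $\varphi$ to $\{t_j\}$. Taylor's formula and the binomial and beta moments give

$$\|B\varphi^\flat-\varphi\|_\infty+\|B^*\varphi-\varphi^\flat\|_\infty\lesssim k^{-b}\qquad\text{for }\varphi=f_0,\ 1/f_0.$$

Fix an integer $r\ge\alpha/c_1$ and $\epsilon>0$ with $(4r^2+1)\epsilon^2<c_1$. Put $m=\lfloor\epsilon\sqrt{k\log k}\rfloor\asymp M$. By Jackson's theorem, there are $p,p_1\in\mathscr P_m$ within uniform distance $O(M^{-\alpha})$ of $f_0$ and $1/f_0$, respectively.

Let $y=B^{-1}p$, a polynomial sequence of degree at most $m$. By (2.2),

$$\|y-p^\flat\|\le\mu_m^{-1/2}\|p-Bp^\flat\|\lesssim k^{\epsilon^2-b}.$$

Thus $y-f_0^\flat$ and $u=1-p_1^\flat y$ both have norm $O(k^{\epsilon^2-b})$. Their maximum norms are at most $\sqrt k$ times larger, hence $O(k^{-c_1})$.

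The sequence $v=p_1^\flat(1+u+\dots+u^{r-1})$ has degree at most $2rm\le D$, and $vy=1-u^r$. Let $h\in\mathscr P_{2rm}$ solve $B^*h=v$. Then $z^*=1/v$ satisfies $\|z^*-y\|_\infty\lesssim k^{-\alpha}$. This gives the last two bounds of (2.4). For the first,

$$\|h-p_1\|_\infty\le(2rm+1)\mu_{2rm}^{-1/2}\|v-B^*p_1\|\lessapprox k^{1/2+(4r^2+1)\epsilon^2-b}\to0.\qquad\square$$

LEMMA A.2. *Under (2.1), the following hold uniformly in $x,y\in J$.*

(a) $\|g_x\|^2+\|g_x\|_\infty\lesssim M$, $\ \|(\cdot-x)g_x\|^2\lesssim M/k$, *and* $\|g_x\|_1\lesssim(\log n)^{1/4}$.

(b) *The vector $v$ in (3.6) satisfies $\sum_j|v_j/\chi_x(t_j)|^2\lesssim nM$ and*

$$|v_j|\lessapprox\sqrt{nM}\,|\chi_x(t_j)|\,\{\min(j,k+1-j)\}^{-1/4}.$$

(c) *The relations (3.2) hold.*

(d) *Let $\varrho_r$ be the correlation of $G_r(x)$ and $G_r(y)$, and let $\tau=M|\omega_x-\omega_y|$. Then $|\varrho_r|\lesssim1/\tau$. For bounded $\tau$,*

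$$\varrho_r=\frac{\sin\tau}\tau+O\Big(\frac{\tau^2}{\log n}+\frac{\log n}M\Big).$$

*Also, for all $\tau$, $\ f_0(x)g_x(y)/\{n\sigma_1(x)\sigma_1(y)\}=\varrho_1+O(M^{-1/2})$.*

PROOF. Write $s_m=s_m(x)$, and set it to zero for $m>D$. Then $0\le s_m-s_{m+1}\lesssim D/k$.

(a) The bound on $\|g_x\|$ follows from (A.1). By the recurrence, the $m$th Legendre coefficient of $(\cdot-x)g_x$ is

$$\nu_{m+1}(s_{m+1}-s_m)L_{m+1}(x)+\nu_m(s_{m-1}-s_m)L_{m-1}(x).$$

Its squared norm is therefore $\lesssim\sum(s_m-s_{m+1})^2\lesssim D/k$. On a neighborhood of $J$, (A.1) gives $|g_x|\lesssim D$. Elsewhere, $|g_x|\lesssim D\|(\cdot-x)g_x\|\lesssim D$. Finally, Cauchy–Schwarz gives $\|g_x\|_1^2\lesssim\|g_x\|\,\|(\cdot-x)g_x\|\lesssim(\log n)^{1/2}$.

(b) Put $a_m=s_m\mu_m^{-1/2}=\{nf_0(x)s_m(1-s_m)/k\}^{1/2}$. Then $a_m\lesssim\sqrt{n/k}$ and $|a_{m+1}-a_m|\lesssim(D/k)\sqrt{n/k}$. The $m$th coefficient of $(t-x)v$ is

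$$(\nu'_{m+1}a_{m+1}-\nu_{m+1}a_m)L_{m+1}(x)+(\nu'_ma_{m-1}-\nu_ma_m)L_{m-1}(x)=O\big(\ell\sqrt{n/k}\big).$$

Summing squares gives the first bound.

The sequence $u=v/\chi_x$ has degree at most $D+1$. For $j\le(k+1)/2$, let $I$ consist of $r=\lceil\sqrt j\rceil$ consecutive indices starting at $j$. Then

$$|u_j|^2\le\frac2r\sum_I|u_i|^2+2r\sum_I|u_{i+1}-u_i|^2\lesssim\Big(\frac1r+\frac{rD^2}{jk}\Big)\sum_i|u_i|^2\lessapprox\frac{nM}{\sqrt j}.$$

The other indices are treated symmetrically.

(c) Let $a_m\in[0,1]$ be any decreasing sequence. By (A.1) and summation by parts,

$$(\mathrm A.2)\qquad \sum_{m\le D}a_mL_m(x)L_m(y)=\frac{2\sum_{m\le D}a_m\cos\{(m+\frac12)(\omega_x-\omega_y)\}}{\pi\sqrt{\sin\omega_x\sin\omega_y}}+O(\log n).$$

For $m=M+uk/(2M)$ with $u$ bounded, $s_m=\{1+e^u/f_0(x)\}^{-1}+o(1)$. For all $m\le D$, $|s_m-1\{m\le M\}|\lesssim e^{-|u|/2}$. Hence

$$(\mathrm A.3)\qquad \sum|s_m-1\{m\le M\}|\lesssim\frac kM\asymp\frac M{\log n},\qquad \sum s_m(1-s_m)\sim\frac k{2M}.$$

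Taking $y=x$ and $a_m=s_m^r$ in (A.2) gives (3.2).

(d) By the Christoffel–Darboux formula and summation by parts, the left side of (A.2) is $O(1/|x-y|)$. This gives $|\varrho_r|\lesssim1/\tau$.

Since $f_0$ is Lipschitz, $s_m(y)=s_m(x)\{1+O(|x-y|)\}$. For bounded $\tau$, (A.2) therefore gives

$$1-\varrho_r=\frac{\sum s_m^r[1-\cos\{(m+\frac12)\tau/M\}]}{\sum s_m^r}+O\Big(\frac{\log n}M\Big).$$

The bracket is $O(\tau^2)$. The expansion follows from (A.3) and a Riemann sum.

The two quantities in the last assertion differ by $O(|x-y|)$, and each is $O\{1/(M|x-y|)\}$. The smaller of these bounds is $O(M^{-1/2})$. $\square$

LEMMA A.3. *There is an absolute constant $C$ such that, for all $n,k\ge2$ and $0\le t\le1/2$,*

$$\Pi_k(\|f-l_t\|_\infty\le1/n)\ge\exp\{-2tk-C\sqrt k\log^{3/2}(nk)\}.$$

PROOF. First let $t=0$, and put $m=\min\{k-1,\lceil4\sqrt{k\log(nk)}\rceil\}$. By (2.2), the Legendre terms of $f$ of degree above $m$ contribute at most $1/(2n)$ in the supremum norm.

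The coefficients of degrees $1,\dots,m$ form a centered log-concave vector of norm at most $\sqrt k$. By a covering argument, some ball of radius $r=1/(2nk)$ has probability at least $(3\sqrt k/r)^{-m}$. As a function of its center, the probability of such a ball is log-concave with barycenter zero. By Fradelizi (1997), an integrable log-concave function on $\mathbb R^m$ is at least $e^{-m}$ times its maximum at its barycenter. The centered ball therefore has probability at least $(3e\sqrt k/r)^{-m}$. On it, $\|f-1\|_\infty\le1/n$.

For general $t$, note that $2x$ is a Bernstein density of every order $k\ge2$. The map $f\mapsto(1-t)f+2tx$ sends the simplex into itself and multiplies volume by $(1-t)^{k-1}\ge e^{-2tk}$. It sends the ball around $1$ into the ball around $l_t$. $\square$

## REFERENCES

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

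CASTILLO, I. and NICKL, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

COMBES, J. M. and THOMAS, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

DERRIENNIC, M. M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

FRADELIZI, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* **69** 515–522.

GHOSAL, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *Ann. Statist.* **29** 1264–1280.

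GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S., LEMBER, J. and VAN DER VAART, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

GUAN, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. *J. Nonparametr. Stat.* **28** 250–271.

KNAPIK, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

KOEKOEK, R., LESKY, P. A. and SWARTTOUW, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, Berlin.

KRUIJER, W. and VAN DER VAART, A. W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *J. Statist. Plann. Inference* **138** 1981–1992.

LEADBETTER, M. R., LINDGREN, G. and ROOTZÉN, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

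LORENTZ, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.* **151** 239–251.

PETRONE, S. (1999). Random Bernstein polynomials. *Scand. J. Statist.* **26** 373–393.

PETRONE, S. and WASSERMAN, L. (2002). Consistency of Bernstein polynomial posteriors. *J. Roy. Statist. Soc. Ser. B* **64** 79–100.

ROSA, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

ROUSSEAU, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Ann. Statist.* **38** 146–180.

SAUMARD, A. and WELLNER, J. A. (2014). Log-concavity and strong log-concavity: A review. *Stat. Surv.* **8** 45–114.

SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* **7** 991–1018.

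SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

VITALE, R. A. (1975). A Bernstein polynomial approach to density estimation. In *Statistical Inference and Related Topics* (M. L. Puri, ed.) **2** 87–100. Academic Press, New York.

WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.
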